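# Exact asymptotics of least angle regression for correlated high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least angle regression (LARS) is a standard way of ordering the variables of a linear model. To judge a stopping rule for it, one needs the numbers of false positives and false negatives, and the prediction error, along its path. We determine these quantities when the number of steps is proportional to the sample size $n$. We assume $p\asymp n$ Gaussian covariates whose correlation matrix is well conditioned and decays exponentially away from the diagonal, coefficients of order at most $n^{-1/2}$, and nondegenerate Gaussian noise. The columns are not rescaled by their sample norms. We show that the path follows a system of integrated Brownian motions, run on a clock that is the unique solution of two equations. The result is uniform as long as the regularization parameter is bounded below and the model size is at most a fixed fraction, less than one, of $n$. The out-of-sample error is given by an operator version of the generalized cross-validation formula. As an application, we show that in this regime the maximal partial correlation test stops LARS after $o(n)$ steps.

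*Keywords:* Brownian motion; Least angle regression; Maximal partial correlation; Prediction error; Variable selection.

## 1. Introduction

When a regression has many candidate predictors, a common strategy is to let them enter one at a time and then decide where to stop. Least angle regression (LARS), due to Efron et al. [8], is among the best known procedures of this kind. The stopping point is usually chosen by cross-validation (CV).

Gong, Zhang and Liu [10] proposed a cheaper rule. It stops when the maximal absolute partial correlation between the response and the inactive variables is no longer significant. Their theory concerns a fixed active set. The quantities of final interest, namely false positives (FP), false negatives (FN) and out-of-sample mean squared error (MSE) along the selected path, are studied there by simulation.

For the LASSO these quantities are known exactly when $p$ is proportional to $n$. Bayati and Montanari [1] found the risk, Su et al. [16] found the false discovery path, and Celentano et al. [6] treated correlated Gaussian designs. These results use the fact that the LASSO minimizes a convex function. LARS keeps every variable that has ever entered, so its state depends on the whole past of the path. The limit theory for gradient flows [5] allows such memory, but it assumes a Lipschitz vector field.

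Less is known about LARS itself. For independent Gaussian covariates, Su [15] located its first false selection and proved that it agrees with the LASSO for a number of steps of order $\sqrt{n/\ln p}$. Gregory and Nordman [11] developed inference in a regime where the sample path estimates a population path consistently. We know of no exact description of LARS over a number of steps proportional to $n$, even for independent covariates.

In this paper we give such a description. The key objects are the partial covariances that appear in the test of [10]: a variable enters LARS exactly when the integral of its partial covariance reaches $\pm1$. There are three main results.

1. For any nonsingular Gaussian design, the partial covariances along the path are projections of one Brownian motion with drift. This holds exactly, in finite samples.
2. Under Condition (A) below, which allows autoregressive, banded and block correlation, the clock and the drift become deterministic. This determines FP, FN and the training error, as long as the regularization parameter is bounded below and the model size stays a fixed fraction below $n$.
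3. In the same setting, we obtain the MSE of both the LARS estimator and its least squares refit.

Several ideas come from earlier work. Revealing a Gaussian matrix along adaptively chosen directions is the technique of Bolthausen [3]; it was used for sequential selection by Joseph and Barron [12] and Koka et al. [13]. Fletcher and Rangan [9] observed that null correlations are Brownian for a version of orthogonal matching pursuit restricted to the true variables. Integrating residual correlations until they reach a threshold is the principle of inverse scale space methods [4]. Memory corrections to generalized cross-validation, for a fixed number of iterations, appear in Bellec and Tan [2]. The main new step is a stability theorem for the discontinuous dynamics of LARS, with constants that do not depend on the dimension.

Section 2 introduces the Brownian representation and the state equations. Section 3 gives the limit theorems and their consequence for test-based stopping. Section 4 discusses limitations. All proofs are in the Appendix.

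## 2. A Brownian description of the selection path

### 2.1. Model and procedure

Consider the linear model
$$
Y=\mathbf X^\top\boldsymbol\beta+\varepsilon,\qquad \mathbf X\sim\mathcal N_p(0,\Sigma),\quad \varepsilon\sim\mathcal N(0,\sigma^2),\tag{1}
$$
where $\varepsilon$ is independent of $\mathbf X$ and $\Sigma$ is a correlation matrix. We choose units so that $\operatorname{var}(Y)=1$. Let $\mathbf y,\mathbf x_1,\ldots,\mathbf x_p\in\mathbb R^n$ hold $n$ independent observations. No intercept is fitted, and the columns are not rescaled by their sample norms.

**Condition (A).** For a fixed $c_0\in(0,1)$ and all $i,j$,
$$
c_0\le p/n\le c_0^{-1},\quad \Sigma\succeq c_0I,\quad |\Sigma_{ij}|\le c_0^{-1}e^{-c_0|i-j|},\quad \sqrt n\,|\beta_j|\le c_0^{-1},\quad \sigma^2\ge c_0 .
$$

This allows $\Sigma_{ij}=\rho^{|i-j|}$ for every fixed $|\rho|<1$. No sparsity is required.

LARS moves the fit linearly towards the least squares fit on the active set. A new variable enters when its absolute inner product with the residual equals the common value for the active variables. We write this value as $\sqrt n/\ell$ and call $\ell$ the *level*, so that $1/\ell$ is the regularization parameter.

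At level $\ell$, let $\hat A(\ell)$ be the active set, $\hat{\mathbf r}(\ell)$ the LARS residual, and $\mathbf r(\ell)$ the least squares residual on $\hat A(\ell)$. Before the first entry both residuals equal $\mathbf y$. Between two entries, $\hat{\mathbf r}(\ell)=\mathbf r(\ell)+\mathbf u/\ell$ for a fixed vector $\mathbf u$. Since $\hat{\mathbf r}$ is continuous,
$$
\ell\,\hat{\mathbf r}(\ell)=\int_0^\ell\mathbf r(u)\,du.\tag{2}
$$
Hence $j$ enters when $\int_0^\ell n^{-1/2}\langle\mathbf x_j,\mathbf r(u)\rangle\,du$ first reaches $\pm1$.

### 2.2. Exact representation of the partial covariances

Choose $a_1,\ldots,a_p\in\mathbb R^{p+1}$ with Gram matrix $\Sigma$, and a unit vector $a_0$ orthogonal to them. Then $\theta=\sigma a_0+\sum_j\beta_ja_j$ is a unit vector. Let $P_A$ be the projection onto the span of $\{a_j:j\in A\}$. For $x\in\mathbb R^{p+1}$ and $1\le j\le p$, write
$$
x_j=\langle a_j,x\rangle,\qquad x_j^A=\langle a_j,P_A^\perp x\rangle=x_j-\Sigma_{jA}\Sigma_{AA}^{-1}x_A .
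$$

**Proposition 1.** *Assume (1), with any nonsingular $\Sigma$ and $\sigma>0$. Let a procedure build sets $\emptyset=A_0\subset A_1\subset\cdots$, with least squares residuals $\mathbf r_k$. Suppose that it adds one variable at a time, using only the current and earlier values of $\|\mathbf r_k\|$ and $\langle\mathbf x_j,\mathbf r_k\rangle$. Put $t_k=n/\|\mathbf r_k\|^2$.*

*On an extension of the probability space there is a standard Brownian motion $W$ in $\mathbb R^{p+1}$ such that, for all $j$ and all $k\le\min(p,n-1)$,*
$$
n^{-1/2}\langle\mathbf x_j,\mathbf r_k\rangle=t_k^{-1}\{\sqrt n\,\mu_k\theta+W(t_k)\}_j^{A_k},
$$
*where $\mu_k$ is defined by*
$$
\mu_k\|P_{A_k}^\perp\theta\|^2+n^{-1/2}\langle P_{A_k}^\perp\theta,W(t_k)\rangle=1.\tag{3}
$$

By (2), LARS is such a procedure. We write $\hat t(\ell)$ and $\hat\mu(\ell)$ for the values of $t_k$ and $\mu_k$ at level $\ell$.

### 2.3. The state equations

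A *clock* is a pair $(t,\mu)$ of functions of the level, with $t$ positive and nondecreasing and $\mu$ measurable and locally bounded. Given a clock, define
$$
\xi(\ell)=\sqrt n\,\mu(\ell)\theta+W\{t(\ell)\},\qquad H_j(\ell)=\int_0^\ell\frac{\xi_j^{A(u)}(u)}{t(u)}\,du,\qquad A(\ell)=\{j:|H_j(\ell)|=1\}.\tag{4}
$$
Since $x_j^A=0$ for $j\in A$, the set $A(\ell)$ increases, and (4) is solved in at most $p$ stages. With the random clock $(\hat t,\hat\mu)$, it reproduces $\hat A(\ell)$.

For a deterministic clock, put $\kappa(\ell)=\mathbb E|A(\ell)|/n$ and $\tau^2(\ell)=\mathbb E\|P_{A(\ell)}^\perp\theta\|^2$. The *state equations* require that, at every level,
$$
\mu\tau^2+n^{-1/2}\,\mathbb E\langle P_A^\perp\theta,W(t)\rangle=1,\qquad t=\mu^2\tau^2+n^{-1}\,\mathbb E\|P_AW(t)\|^2.\tag{5}
$$
In particular, $t(0)=\mu(0)=1$.

**Theorem 1.** *For each model satisfying Condition (A), there are $\ell^*\in(0,\infty]$ and a clock that solves (5) on $[0,\ell^*)$ with $\kappa<1$. If $\ell^*<\infty$, then $\kappa(\ell)\to1$ as $\ell\uparrow\ell^*$. The solution is unique on every interval $[0,\ell]\subset[0,\ell^*)$. It is continuous, and $t$ is strictly increasing.*

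## 3. Selection and prediction along the path

In this section Condition (A) holds and $n\to\infty$. The quantities $t,\mu,A,\kappa$ refer to the solution in Theorem 1, which depends on $n$. We fix $L<\infty$ and $\eta\in(0,1)$, and take any levels $\ell_n\in[0,\ell^*)$ with
$$
\ell_n\le L,\qquad \kappa(\ell_n)\le1-\eta.\tag{6}
$$
The proofs show that (6) holds for all small fixed $\ell_n=\ell>0$, and that $\kappa(\ell)$ is then bounded away from zero. The range therefore contains a number of steps proportional to $n$.

### 3.1. False positives, false negatives and training error

Let $\mathcal H$ be the space of functions in $L^2[0,t(\ell_n)]$ that are constant on $[0,1]$. Let $\iota_\ell$ be the indicator of $[0,t(\ell)]$, and define
$$
g_\ell^{\rm refit}=\frac{\iota_\ell}{t(\ell)},\qquad g_\ell^{\rm LARS}=\frac1\ell\int_0^\ell g_u^{\rm refit}\,du,\qquad g_0^{\rm LARS}=\iota_0 .
$$

**Theorem 2.** *Assume Condition (A) and (6), and let $S\subset\{1,\ldots,p\}$ be deterministic. Uniformly in $\ell\le\ell_n$,*
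$$
|\hat A(\ell)\cap S|=\mathbb E|A(\ell)\cap S|+o_P(n),
$$
$$
\|\mathbf r(\ell)\|^2/n=\|g_\ell^{\rm refit}\|^2+o_P(1),\qquad \|\hat{\mathbf r}(\ell)\|^2/n=\|g_\ell^{\rm LARS}\|^2+o_P(1).
$$
*Moreover, if (4) is driven by the Brownian motion of Proposition 1, then $\sup_{\ell\le\ell_n}|\hat A(\ell)\triangle A(\ell)|=o_P(n)$.*

Taking $S$ to be the support of $\boldsymbol\beta$, or its complement, gives FN and FP.

### 3.2. Out-of-sample error

For an estimator $\hat{\boldsymbol\beta}$, let
$$
\mathrm{MSE}=\sigma^2+(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\Sigma(\hat{\boldsymbol\beta}-\boldsymbol\beta).
$$
Define $\mathrm{df}_\ell\in\mathcal H$ and a linear operator $\mathsf Q$ by
$$
\int_0^s\mathrm{df}_\ell=n^{-1}\,\mathbb E\langle P_{A(\ell)}\xi(\ell),W(s)\rangle,\qquad \mathsf Q\,\iota_\ell=\iota_\ell-\mathrm{df}_\ell .
$$
The function $\mathrm{df}_\ell$ exists by the martingale representation theorem and vanishes beyond $t(\ell)$. It measures the degrees of freedom, per observation, spent on the noise that arrives at time $s$.

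**Theorem 3.** *Assume Condition (A) and (6). Then $\mathsf Q$ extends to an invertible operator on $\mathcal H$, and $\|\mathsf Q\|$ and $\|\mathsf Q^{-1}\|$ are bounded uniformly in $n$. Uniformly in $\ell\le\ell_n$,*
$$
\mathrm{MSE}^{\rm refit}(\ell)=\|\mathsf Q^{-1}g_\ell^{\rm refit}\|^2+o_P(1),\qquad \mathrm{MSE}^{\rm LARS}(\ell)=\|\mathsf Q^{-1}g_\ell^{\rm LARS}\|^2+o_P(1).
$$

**Remark 1.** If $\mathrm{df}_\ell$ were a constant $d$ on $[0,t(\ell)]$, the first formula would be the training error divided by $(1-d)^2$. This is generalized cross-validation. The operator $\mathsf Q$ replaces the number $1-d$.

### 3.3. Test-based stopping

Let $R_A$ be the maximal absolute sample partial correlation between the response and the variables outside $A$, given those in $A$.

**Corollary 1.** *Assume Condition (A) and (6). For every fixed $\ell_0>0$, uniformly in $\ell_0\le\ell\le\ell_n$,*
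$$
nR_{\hat A(\ell)}^2=o_P(\ln p).
$$
*Consequently, the rule of [10], with its calibration for independent covariates and any fixed significance level in $(0,1)$, stops LARS after $o_P(n)$ steps. The MSE of the refitted model tends in probability to $\operatorname{var}(Y)=1$.*

Later points of the path can predict much better. If $p/n\to\gamma<1$, the last model has MSE close to $\sigma^2/(1-\gamma)$. This does not conflict with the simulations in [10], which use a few large coefficients.

### 3.4. Example: independent covariates

Let $\Sigma=I$ and $\gamma=p/n$. Let $B$ have the empirical distribution of the numbers $\sqrt n\beta_j$, and let $w$ be an independent scalar Brownian motion. The entry level of a typical variable is
$$
T=\inf\Big\{\ell:\Big|\int_0^\ell\frac{\mu(u)B+w\{t(u)\}}{t(u)}\,du\Big|=1\Big\}.
$$
With $\tau^2=\sigma^2+\gamma\,\mathbb E(B^2;T>\ell)$, the state equations become
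$$
\mu\tau^2+\gamma\,\mathbb E\{Bw(t);T>\ell\}=1,\qquad t=\mu^2\tau^2+\gamma\,\mathbb E\{w(t)^2;T\le\ell\}.
$$
Theorem 2 gives $\mathrm{FP}/p=\Pr(B=0,T\le\ell)+o_P(1)$ and $\mathrm{FN}/p=\Pr(B\ne0,T>\ell)+o_P(1)$.

## 4. Discussion

We have determined the selection and prediction errors of LARS in the proportional regime, for Gaussian covariates with short-range correlation. The formulas depend on $\boldsymbol\beta$ and $\Sigma$. They give a benchmark for stopping rules, but they are not a data-driven substitute for CV.

Three cases are not covered. Equal correlation violates the decay in Condition (A). Rescaling the columns by their sample norms uses information that Proposition 1 does not allow, as does forward stepwise regression based on partial correlations. Finally, our estimates degenerate at the end of the path, where $\ell\to\infty$ or the model size approaches $n$.

## Appendix. Proofs

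### A.1. Proof of Proposition 1

Write $\mathbf x_j=Ga_j$ and $\mathbf y=G\theta$, where $G$ is an $n\times(p+1)$ standard Gaussian matrix. Let $\mathcal L_i$ be the span of $\theta$ and $\{a_j:j\in A_i\}$, with $\mathcal L_{-1}=\{0\}$. Let $f_i$ be a unit vector of $\mathcal L_i$ orthogonal to $\mathcal L_{i-1}$, with $f_0=\theta$.

Write the component of $Gf_i$ orthogonal to $G\mathcal L_{i-1}$ as $\chi_i\mathbf q_i$, with $\chi_i>0$ and $\|\mathbf q_i\|=1$. Then
$$
G^\top\mathbf q_i=\chi_if_i+\gamma_i,\qquad \gamma_i\perp\mathcal L_i .
$$
The vector $\mathbf w_k=t_k\mathbf r_k/\sqrt n$ is the only element of $G\mathcal L_k$ that is orthogonal to the active columns and satisfies $\langle\mathbf w_k,\mathbf y\rangle=\sqrt n$. Therefore
$$
\mathbf w_k=\sum_{i\le k}\delta_i\mathbf q_i,\qquad t_k=\sum_{i\le k}\delta_i^2 .
$$
Here $\delta_0=\sqrt n/\chi_0$, and $\delta_i=-\langle\mathbf x_J,\mathbf w_{i-1}\rangle/(\chi_i\langle a_J,f_i\rangle)$ when $J$ enters at step $i$. We choose the sign of $f_i$ so that $\delta_i>0$.

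Reveal $\chi_0\mathbf q_0,\gamma_0,\chi_1\mathbf q_1,\gamma_1,\ldots$ in turn. Each $f_i$ is determined by what has been revealed before $\chi_i\mathbf q_i$. By induction, the unrevealed block of $G$, from $\mathcal L_i^\perp$ to $(G\mathcal L_i)^\perp$, remains standard Gaussian. Given the past, $\chi_i^2$ is thus chi-square with $n-i$ degrees of freedom, and $\gamma_i$ is standard Gaussian on $\mathcal L_i^\perp$. In particular the inactive partial covariances have a conditional joint density. Almost surely, then, $\delta_i\neq0$ and LARS has no ties.

Put $t_{-1}=0$, and $\mathcal L(s)=\mathcal L_i$ for $s\in(t_{i-1},t_i]$. Define $W(t_i)-W(t_{i-1})$ as $\delta_i\gamma_i$ plus an independent $\mathcal N(0,\delta_i^2P_{\mathcal L_i})$ vector. Interpolate by independent Brownian bridges, and continue independently after the last step. Given all the $\chi_i$, the process $W$ is a standard Brownian motion.

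Let $\mathcal G_s$ be generated by all the $\chi_i$ and by $W$ up to time $s$. Then the $t_i$ are stopping times, and $A_i,f_i,\delta_i$ are $\mathcal G_{t_{i-1}}$-measurable. We have
$$
G^\top\mathbf w_k-W(t_k)=\sum_{i\le k}\delta_i\chi_if_i-\int_0^{t_k}P_{\mathcal L(s)}\,dW(s).
$$
The right side lies in $\mathcal L_k$, and $G^\top\mathbf w_k\perp a_j$ for $j\in A_k$. Hence $G^\top\mathbf w_k=P_{A_k}^\perp\{\sqrt n\mu_k\theta+W(t_k)\}$ for some $\mu_k$. Inner products with $a_j$ and $\theta$ give the proposition. $\square$

We record the last display in the form
$$
\hat v_k:=\mu_kP_{A_k}^\perp\theta-n^{-1/2}P_{A_k}W(t_k)=n^{-1/2}\Big\{\sum_{i\le k}\delta_i\chi_if_i-\int_0^{t_k}P_{\mathcal L(s)}\,dW(s)\Big\}.\tag{7}
$$

### A.2. Comparison of two Brownian systems

From now on Condition (A) holds. All clocks satisfy $1/2\le t\le K$ and $|\mu|\le K$, for a constant $K\ge2$. Constants $c,C$ depend only on $c_0,L,\eta,K$. The symbol $\Gamma_{ij}$ denotes $Ce^{-c|i-j|}$, with constants that may change from line to line. Put
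$$
[x]_j=\max_i\frac{|x_i|}{1+|i-j|},\qquad Z_j=1+\sup_{1/2\le s\le K}[W(s)]_j .
$$
Then $[x]_j\le(1+|i-j|)[x]_i$, $[\sqrt n\theta]_j\le C$ and $\mathbb Ee^{cZ_j^2}\le C$.

Let $\Omega^A$ be $\Sigma_{AA}^{-1}$ padded with zeros. We have $|\Omega^A_{ij}|\le\Gamma_{ij}$, by the argument of Combes and Thomas [7]. Indeed, for small $c$, conjugating $\Sigma_{AA}$ by $\operatorname{diag}(e^{\pm ci})$ changes it by at most $c_0/2$ in operator norm. The conjugated inverse therefore has norm at most $2/c_0$. It follows that
$$
|x_j-x_j^A|\le\sum_{k\in A}\Gamma_{jk}|x_k|,\qquad |x_j^A|\le C[x]_j.\tag{8}
$$
For $i\notin A$ we have $P_{A\cup\{i\}}-P_A=ee^\top$, where $e=\sum_k\Omega_{ik}^{A\cup\{i\}}a_k/(\Omega_{ii}^{A\cup\{i\}})^{1/2}$. The coefficient of $a_k$ is at most $\Gamma_{ik}$ in absolute value, so
$$
|\langle e,a_j\rangle|\le\Gamma_{ij},\qquad |\langle e,x\rangle|\le C[x]_i.\tag{9}
$$

Let $\omega(y)=y\ln(C/y)$, with $C$ so large that $\omega$ is increasing and concave on the range used. We use Osgood's inequality in the following form: if $0\le f\le C$ and $f(\ell)\le a+C\int_0^\ell\omega(f)$ on $[0,L]$, then $f\le Ca^c$.

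An *input* is a deterministic pair $(t,d)$, where $t$ is as above and $d(\ell)\in\mathbb R^{p+1}$ satisfies $|d_j(\ell)|\le C$. It drives (4) with $\xi=d+W(t)$. Write $m(\ell)=\int_0^\ell du/t(u)$. Let $A^S$ be the active set when only the indices in $S$ may enter; $H_j$ is still computed for every $j$.

Fix a family $\mathcal U$ of inputs, one member $(t,d)$, and a set $S_0$. Primes refer to a general member of $\mathcal U$. Define
$$
\Delta^S(\ell)=\bigcup_{\mathcal U}\{A^S(\ell)\triangle A'^{\,S\cap S_0}(\ell)\},\qquad D_j(\ell)=\max_S\mathbb E\{Z_j^2;\,j\in\Delta^S(\ell)\},
$$
$$
\Upsilon_j(\ell)=\sup_{\mathcal U}\sup_{u\le\ell}\Big\{\Big[\int_0^u(\xi/t-\xi'/t')\Big]_j+|m(u)-m'(u)|\Big\}.
$$
The families used below are Borel, so these objects are measurable in the completed probability space.

**Lemma 1.** *For $j\in S_0$,*
$$
D_j(\ell)\le C\|\Upsilon_j(\ell)\|_{L^8}+\sum_i\Gamma_{ji}\int_0^\ell\omega\{D_i(u)\}\,du.\tag{10}
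$$
*Put $\pi(\ell)=e^{-1/(2\ell^2)}$. If every $t'$ lies in $[0.99,1.01]$ on $[0,\ell]$, then the first term in (10) may be multiplied by $\pi(\ell)^{3/4}$, and $D_j(\ell)\le C\pi(\ell)^{3/4}$. Finally, for any input and $\ell<\ell'$,*
$$
\mathbb E\{Z_j^2;\,j\in A(\ell')\setminus A(\ell)\}\le C(\ell'-\ell).\tag{11}
$$

*Proof.* Let $a_j^*$ be the unit vector in the span of $a_1,\ldots,a_p$ that is orthogonal to every $a_i$ with $i\ne j$, signed so that $\varsigma=\langle a_j,a_j^*\rangle\in[\sqrt{c_0},1]$. Put
$$
\zeta=\langle a_j^*,W(1/2)\rangle,\qquad W^\circ(s)=W(s)-\zeta a_j^*\quad(s\ge1/2).
$$
Then $\zeta\sim\mathcal N(0,1/2)$ is independent of $W^\circ$. A superscript $\circ$ means that $W$ is replaced by $W^\circ$. Note that $|Z_i-Z_i^\circ|\le|\zeta|$.

Fix $S\ni j$, and run all the systems with $j$ removed from $S$. Their active sets depend only on $W^\circ$, and
$$
H_j(u)=\varsigma m(u)\zeta+H_j^\circ(u).
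$$
In the system where $j$ may enter, it is active at level $\ell$ exactly when $\sup_{u\le\ell}|H_j(u)|\ge1$.

Write $P_{A(u)}=\sum_ie_ie_i^\top\mathbf 1(T_i\le u)$, where $T_i$ is the entry level of $i$. By (9), for any vector function $x$,
$$
\sup_{u\le\ell}\Big|\int_0^ux_j^{A(v)}(v)\,dv\Big|\le C\sup_{u\le\ell}\Big[\int_0^ux\Big]_j .
$$
Apply this to $\xi/t-\xi'/t'$, and use (9) again to change the active set. For every member of $\mathcal U$,
$$
\sup_{u\le\ell}|H_j(u)-H_j'(u)|\le C(1+|\zeta|)\mathcal E,
$$
where
$$
\mathcal E=\Upsilon_j^\circ(\ell)+\sum_i\Gamma_{ji}Z_i^\circ\int_0^\ell\mathbf 1\{i\in\Delta^{S\setminus\{j\}}(u)\}\,du
$$
depends only on $W^\circ$. Thus $j\in\Delta^S(\ell)$ forces one of the two numbers $\sup_{u\le\ell}\{\pm H_j(u)\}$ to be within $C(1+|\zeta|)\mathcal E$ of $1$.

Each supremum is a convex, monotone function of $\zeta$. Where it is at least $1/2$, a maximizer $u$ satisfies $1/2\le CuZ_j$ by (8). Its absolute slope is then at least $\varsigma m(u)\ge c/Z_j$. Consequently, in an interval $k\le\zeta<k+1$, the values for which $j\in\Delta^S(\ell)$ have Lebesgue measure at most $C(1+|k|)^2Z_j^\circ\mathcal E$. This bound is trivial when $C(1+|k|)\mathcal E>1/2$.

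Let $\mathcal N$ be any event that contains, for each $W^\circ$, all the unit intervals in which such values occur. Summing over $k$ gives
$$
\mathbb E\{Z_j^2;\,j\in\Delta^S(\ell)\}\le C\,\mathbb E\{(Z_j^\circ)^3\,\mathcal E\,e^{C|\zeta|};\,\mathcal N\}.
$$
By Hölder's inequality, the first part of $\mathcal E$ contributes at most $C\|\Upsilon_j\|_{L^8}\Pr(\mathcal N)^{5/6}$.

For the second part, let $F=\{i\in\Delta^{S\setminus\{j\}}(u)\}$, which is independent of $\zeta$. Since $Z_i^\circ\le2Z_i$ when $|\zeta|\le1$,
$$
\mathbb E\{(Z_j^\circ)^3Z_i^\circ;F\}\le C(1+|i-j|)^3\,\mathbb E(Z_i^4;F)\le C(1+|i-j|)^3\,\omega\{D_i(u)\}.
$$
The last step splits the expectation at $Z_i^2=C\ln(C/D_i)$. This proves (10).

Under the extra assumption, entry of $j$ by level $\ell$ implies
$$
\max_A\sup_{1/2\le s\le1.01}|W_j^A(s)|\ge0.99/\ell-C.
$$
Changing $\zeta$ by one changes the left side by at most one. After increasing $C$, we may take this event as $\mathcal N$. The supremum has bounded mean by (8), and all variances are at most $1.01$. Gaussian concentration gives $\Pr(\mathcal N)\le C\pi(\ell)^{0.96}$, and both refinements follow.

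For (11), the event forces $\sup_{u\le\ell}|H_j(u)|$ to be within $CZ_j(\ell'-\ell)$ of $1$. The same argument applies with $\mathcal E=Z_j^\circ(\ell'-\ell)$. $\square$

### A.3. Locality and a uniform law of large numbers

Let $\mathcal C_K$ be the class of clocks on $[0,L]$ for which, in addition, $|\mu(v')-\mu(v)|^3\le\varpi(v')-\varpi(v)$ whenever $v<v'$, for some nondecreasing $\varpi$ with values in $[0,K]$. Then $\mu$ is a Hölder function of $\varpi$. By the theorems of Helly and Arzelà–Ascoli, every sequence in $\mathcal C_K$ has a pointwise convergent subsequence. In particular, $\mathcal C_K$ is totally bounded in $L^1$.

In the next lemma, $x$ and $x'$ range over $\{\sqrt n\theta,W(t(\ell))\}$, and $(\Omega^Ax)_j=\sum_k\Omega^A_{jk}x_k$. Thus $P_Ax=\sum_j(\Omega^Ax)_ja_j$.

**Lemma 2.** *The following hold uniformly over models satisfying Condition (A).*

*(a) Let $\mathcal U$ consist of the inputs with $\int_0^L(|t-t'|+\max_i|d_i-d_i'|)\le\rho$, and let $S_0=\{i:|i-j|\le M\}$, where $M=\infty$ is allowed. Then $\sup_\ell D_j(\ell)\to0$ as $\rho\to0$ and $M\to\infty$, uniformly in $j$ and $(t,d)$.*

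*(b) Fix $\epsilon>0$, a clock and a level. Each of $\mathbf 1(j\in A)$, $(\Omega^Ax)_j$ and $x_j'(\Omega^Ax)_j$ is within $\epsilon$ in $L^2$ of a smooth function of the variables $W_i(s)$, where $|i-j|\le M$ and $s$ lies in a finite grid. The grid, $M$, and bounds for the function and its first two derivatives depend only on $\epsilon$ and the fixed constants.*

*(c) For deterministic $S$, the statistics $|A(\ell)\cap S|/n$ and $\langle x',P_{A(\ell)}x\rangle/n$ differ from their expectations by $o_P(1)$, uniformly over $\mathcal C_K$ and $\ell\le L$.*

*Proof.* (a) Hölder continuity of Brownian paths gives $\|\Upsilon_i\|_{L^8}\le C\rho^{1/3}$ for $\rho\le1$. The weights $\alpha_i=(1+|i-j|)^{-2}$ satisfy $\sum_i\alpha_i\Gamma_{ik}\le C\alpha_k$. Use (10) on $S_0$, and $D_i\le C$ outside it. By Jensen's inequality, the $\alpha$-weighted average $\bar D$ of the $D_i$ satisfies
$$
\bar D(\ell)\le C(\rho^{1/3}+M^{-1})+C\int_0^\ell\omega(\bar D).
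$$
Now apply Osgood's inequality and $D_j\le C\bar D$.

(b) The system restricted to $S_0$ depends only on the paths $(W_i)_{i\in S_0}$. Let $\mathcal B$ be the set of such paths for which $j$ is active. A uniformly small change of these paths is a small change of $d$. By (a), the Lipschitz function $\{1-\operatorname{dist}_\infty(\cdot,\mathcal B)/\rho\}_+$ equals $\mathbf 1(j\in A)$ outside an event of small probability. Replace the paths by their linear interpolation on a fine grid, and mollify.

By the bounds on $\Omega^A$ and on its rank-one updates, the other two quantities are approximated in $L^2$ by functions of boundedly many nearby indicators and coordinates. Extend these functions multilinearly in the indicators, truncate the coordinates smoothly, and substitute the approximations just found.

(c) We have $\langle x',P_Ax\rangle=\sum_jx_j'(\Omega^Ax)_j$. For a fixed clock and level, replace the summands as in (b). The Gaussian Poincaré inequality bounds the variance of the resulting average by $C_\epsilon/n$.

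For uniformity, take a finite $L^1$ net of $\mathcal C_K$, a grid of levels, and a grid for the value $t(\ell)$. By (9), replacing $A$ by $A'$ changes each statistic by at most $Cn^{-1}\sum_{j\in A\triangle A'}Z_j^2$. Part (a) controls this over a ball of the net. Monotonicity of $A(\ell)$ and (11) control it between grid levels. Hölder continuity of $W/\sqrt n$ controls the change in $t(\ell)$. $\square$

### A.4. Stability of the state equations

In this subsection $(t,\mu)$ solves (5) on an interval $[0,\ell_1]\subset[0,L]$, with $\kappa\le1-\eta$. For $v<v'$, put
$$
\Pi=P_{A(v')}-P_{A(v)},\qquad \Lambda=n^{-1}\mathbb E\|\Pi\,\xi(v')\|^2 .
$$

**Lemma 3.** *For $v<v'$,*
$$
c\Lambda\le t(v')-t(v)\le C(v'-v),\qquad \{\mu(v')-\mu(v)\}^2\le\{\tau^{-2}(v')-\tau^{-2}(v)\}\{t(v')-t(v)\}.\tag{12}
$$
*For $v>0$ and $v'$ in either order,*
$$
|t(v')-t(v)|\ge c\,\pi(v)^{5/4}|v'-v|.\tag{13}
$$

*Proof.* Here primes denote values at $v'$. The set $A(v)$ is determined by $W$ up to time $t$. Hence
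$$
\mathbb E\|P_AW(t')\|^2=\mathbb E\|P_AW(t)\|^2+n\kappa(t'-t),\qquad \mathbb E\langle P_A^\perp\theta,W(t')-W(t)\rangle=0 .
$$
Subtracting (5) at the two levels now gives
$$
\tau^2(\mu'-\mu)=n^{-1/2}\mathbb E\langle\Pi\theta,\xi(v')\rangle,\qquad (1-\kappa)(t'-t)=\Lambda-\tau^2(\mu'-\mu)^2 .
$$
By Cauchy–Schwarz, $\tau^4(\mu'-\mu)^2\le(\tau^2-\tau'^2)\Lambda$. Therefore $\Lambda\tau'^2/\tau^2\le(1-\kappa)(t'-t)\le\Lambda$. Also $\Lambda\le C(v'-v)$ by (9) and (11), and $c_0\le\tau^2\le1$. This proves (12).

It follows that $\mu=\bar\mu(t)$ for an absolutely continuous $\bar\mu$ with $\int(d\bar\mu/ds)^2\,ds\le C$. We set $\bar\mu(s)=s$ on $[0,1]$.

To prove (13), fix a small $\delta>0$ and first let $v<v'\le(1+\delta)v$. Put $z_*=1/m(v)$, so that $1/L\le z_*\le1/v+C$. Fix $j$, and let $F$ be the event that, for all $u\le v'$,
$$
|\xi_i(u)-z_*\Sigma_{ij}|\le\epsilon(1+|i-j|)\quad(i\ne j),\qquad |\xi_j(u)-\xi_j(0)|\le2\epsilon .
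$$
Write $z=\xi_j(0)$. Suppose that $A$ contains no index within distance $M$ of $j$. On $F$, (8) shows that $|\xi_j^A-z|$, and $|\xi_i^A-z_*\Sigma_{ij}|$ for $0<|i-j|\le M$, are at most
$$
Cz_*e^{-cM}+C\epsilon(1+M).
$$
Choose $M$, and then $\epsilon$, so that this is at most $\delta z_*$. These choices need not depend on $v$.

Run the system in which $j$ may not enter. We have $|\Sigma_{ij}|\le1-c_0$, and $(1-c_0+\delta)(1+\delta)<1$ for small $\delta$. On $F$, therefore, no index within distance $M$ of $j$ enters by level $v'$.

In this system, $H_j(v)$ is affine in $z$ with slope $1/z_*$. It equals $1$ at some $z_0$ with $|z_0-z_*|\le\delta z_*$. Put
$$
h=z_*^2\{m(v')-m(v)\}/2,\qquad\text{so that}\qquad c(v'-v)\le h\le\delta z_*/2 .
$$
If $z\in[z_0-h,z_0)$, then $H_j$ increases at rate at least $z_*/(2t)$ and crosses $1$ in $(v,v']$. In the full system, $j$ then enters in $(v,v']$, and $\langle a_j,\Pi\xi(v')\rangle=\xi_j^{A(v)}(v')\ge z_*/2$.

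Given the paths that define $F$, the variable $z$ is Gaussian with variance in $[c_0,1]$. On $F$ its mean is $O(z_*)$. Comparing its density on $[z_0-h,z_0)$ and on $[z_*-\epsilon,z_*+\epsilon]$ gives
$$
\Pr\{F,\ z\in[z_0-h,z_0)\}\ge\frac h{2\epsilon}\,e^{-C\delta z_*^2}\,\Pr\Big\{\sup_{u\le v'}[\xi(u)-z_*a_j]_j\le\epsilon\Big\}.
$$

Let $\vartheta$ be the vector in the span of $a_1,\ldots,a_p$ with $\vartheta_i=\sqrt n\theta_i$ for $|i-j|\le C/\epsilon$, and $\vartheta_i=0$ otherwise. Then $\|\vartheta\|\le C_\epsilon$ and $K[\sqrt n\theta-\vartheta]_j\le\epsilon/2$. The path $s\mapsto\bar\mu(s)\vartheta-z_*\min(s,1)a_j$ has Cameron–Martin norm at most $z_*+C_\epsilon$.

A shift of Cameron–Martin norm $b$ multiplies the Wiener measure of a symmetric set by at least $e^{-b^2/2}$. Symmetric convex sets are positively correlated under any centered Gaussian measure [14]. The last probability is thus at least
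$$
e^{-(z_*+C_\epsilon)^2/2}\prod_i\Pr\Big\{\sup_{s\le K}|W_i(s)|\le\epsilon(1+|i-j|)/2\Big\}\ge c_\epsilon\,e^{-(z_*+C_\epsilon)^2/2}.
$$
Since $\sum_jx_j^2\le C\|x\|^2$, a sufficiently small fixed $\delta$ yields $\Lambda\ge c\,\pi(v)^{1.1}(v'-v)$.

By (12) and summation, $t(v')-t(v)\ge c\,\pi(v)^{1.1}(v'-v)$ for all $v'>v$. For $v'<v$, apply this on $[\max(v',0.99v),v]$ and use $\pi(0.99v)^{1.1}\ge\pi(v)^{5/4}$. $\square$

**Lemma 4.** *Suppose that a second clock $(t',\mu')$ satisfies both equations in (5) on $[0,\ell_1]$ with error at most $\rho$. For sufficiently small $\rho\ge0$,*
$$
\sup_{\ell\le\ell_1}(|t-t'|+|\mu-\mu'|)\le C\rho^c .
$$

*Proof.* It suffices to treat $\rho>0$. Apply Lemma 1 to these two clocks, with $S_0=\{1,\ldots,p\}$. Put $D=\max_jD_j$ and $\psi=|t-t'|+|\mu-\mu'|$.

To compare the two versions of (5), evaluate $W$ at $\max(t,t')$ in both, using the martingale identities in the proof of Lemma 3. By (9), changing the active set then costs at most $CD$. The first equation gives $|\mu-\mu'|\le C(D+\rho)$. The second gives $|t-t'|\le(\kappa+CD)|t-t'|+C(D+\rho)$. Hence
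$$
\psi\le C(D+\rho).\tag{14}
$$

We next bound $\Upsilon_j$. Let $J_v$ be the interval between $t(v)$ and $t'(v)$. Consider the Gaussian process
$$
I(u)=\int_0^u[W_i\{t(v)\}-W_i\{t'(v)\}]\,\frac{dv}{t(v)} .
$$
Its increment over $[u_1,u_2]$ has variance at most $C\iint_{[u_1,u_2]^2}|J_v\cap J_w|\,dv\,dw$. If $J_v$ meets $J_w$ and $\psi(w)\le\psi(v)$, then $|t(w)-t(v)|\le2\psi(v)$. By (13) and symmetry, the variance is at most
$$
C\int_{u_1}^{u_2}\psi\min(1,\psi\pi^{-5/4}).
$$
Sudakov–Fernique comparison with Brownian motion, followed by Gaussian concentration, bounds $\|\sup_{u\le\ell}|I(u)|\|_{L^8}^2$ by the same expression over $[0,\ell]$. The remaining terms in $\Upsilon_j$ are at most $CZ_j\int_0^\ell\psi$. Summing eighth moments over $i$ and using (14), we get
$$
\|\Upsilon_j(\ell)\|_{L^8}^2\le C\rho+C\int_0^\ell\tilde D^2,\qquad \tilde D=D\pi^{-5/8}.
$$

By (5) and (11), $|t-1|+|t'-1|\le C(\ell+\rho)$. The refinements in Lemma 1 therefore hold at all levels below a fixed constant. At the other levels they hold after increasing $C$. In particular $\tilde D\le C\pi^{1/8}$, so $D\ge c\tilde D^6$ and $\omega(D)\le C\pi^{5/8}\omega(\tilde D)$. Dividing (10) by $\pi(\ell)^{5/8}$ gives
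$$
\tilde D(\ell)\le C\sqrt{y(\ell)},\qquad y(\ell)=\rho+\int_0^\ell\tilde D^2+\Big\{\int_0^\ell\omega(\tilde D)\Big\}^2 .
$$
Thus $dy/d\ell\le C\omega(y)$ and $y(0)=\rho$. Osgood's inequality and (14) finish the proof. $\square$

### A.5. Proofs of Theorems 1 and 2

*The observed clock nearly solves (5).* Run LARS until level $L$, or until $\lfloor(1-\eta/2)n\rfloor$ variables have entered. Call the final level $\hat\ell$, and keep the clock constant afterwards.

With probability tending to one,
$$
\|G\|\le C\sqrt n,\qquad \|Gx\|\ge c\sqrt n\,\|x\|\tag{15}
$$
for every $x$ in the span of $\theta$ and $\{a_j:j\in A\}$ and every $A$ with $|A|\le(1-\eta/2)n+1$. The first bound is standard. For the second, take an $\epsilon$-net of the unit sphere of each subspace. At each net point, $\Pr(\|Gx\|\le C\epsilon\sqrt n)\le(C\epsilon)^n$. The union bound is $2^pC^n\epsilon^{\eta n/2-2}$, which tends to zero for a small fixed $\epsilon$.

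Since $\mathbf r_k=Gh$ with $h\in\mathcal L_k$ and $\|h\|\ge\sigma$, (15) bounds $t_k$. Also $t_0\to1$ in probability. By (3) and Hölder continuity of $W/\sqrt n$, with probability tending to one the $\mu_k$ are bounded and
$$
|\mu_{k'}-\mu_k|\le C|t_{k'}-t_k|^{1/3}+C\|(P_{A_{k'}}-P_{A_k})\theta\|.
$$
Hence $(\hat t,\hat\mu)\in\mathcal C_K$ for some $K=K(c_0,\eta)$.

Apply Itô's formula to the right side of (7). Each $f_i$ is orthogonal to the earlier terms, and the martingale part has quadratic variation $O_P(1/n)$. Uniformly in $k$,
$$
\mu_k^2\|P_{A_k}^\perp\theta\|^2+n^{-1}\|P_{A_k}W(t_k)\|^2=\sum_{i\le k}\delta_i^2\,\frac{\chi_i^2+i+1}n+o_P(1)=t_k+o_P(1).
$$
Combine this with (3), Lemma 2(c) and $\sup_{s\le K}|\langle\theta,W(s)\rangle|=O_P(1)$. The realized clock, regarded as a deterministic clock, solves (5) on $[0,\hat\ell]$ with error $o_P(1)$. Its function $\kappa$ is $|\hat A|/n+o_P(1)$ there.

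*Proof of Theorem 1.* Fix the model. Form its $N$-fold replica, with sample size $Nn$, covariance $I_N\otimes\Sigma$ and coefficients $(\boldsymbol\beta,\ldots,\boldsymbol\beta)/\sqrt N$. The replica satisfies Condition (A) and has exactly the same equations (5).

Let $N\to\infty$ and choose typical realizations. We obtain clocks in $\mathcal C_K$ that solve (5) on intervals $[0,\ell_N]$ with errors tending to zero. Pass to a subsequence along which the clocks converge pointwise and $\ell_N\to\ell_\eta$. By Lemma 2(a), the limit solves (5) on $[0,\ell_\eta)$, with $\kappa\le1-\eta/2$. By (11), either $\ell_\eta=L$ or $\kappa(\ell_\eta)=1-\eta/2$. In both cases $\ell_\eta\ge c$.

Lemma 4 with $\rho=0$ gives uniqueness, because any competing solution is bounded on compact intervals. The solutions for different $L$ and $\eta$ therefore agree, and we may let $L\to\infty$ and $\eta\to0$. Lemma 3 gives continuity and strict monotonicity. The construction also shows that $t$ and $|\mu|$ are at most $K(c_0,\eta)$ wherever $\kappa\le1-\eta$. $\square$

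*Proof of Theorem 2.* Apply Lemma 4 to the realized clock, and then Lemma 2(a). Uniformly in $\ell\le\min(\hat\ell,\ell_n)$,
$$
|\hat t-t|+|\hat\mu-\mu|+n^{-1}\sum_{j\in\hat A(\ell)\triangle A(\ell)}Z_j^2=o_P(1).\tag{16}
$$
By Lemma 2(c), $|\hat A|/n\le1-\eta+o_P(1)$ on this range. Hence $\hat\ell\ge\ell_n$ with probability tending to one, and the statements about active sets follow.

Finally, $\langle\mathbf r_i,\mathbf r_k\rangle/n=\min(t_i,t_k)/(t_it_k)$. Together with (2) and (16), this gives both training errors. $\square$

### A.6. Proof of Theorem 3

Let $\bar\kappa\{t(\ell)\}=\kappa(\ell)$, with $\bar\kappa=0$ on $[0,1]$. Call a sequence $g=g_n\in\mathcal H$ *simple* if $g=\sum_ac_a\iota_{\ell_a}$, with boundedly many terms and bounded coefficients. Call it *regular* if it can be approximated arbitrarily well in $\mathcal H$, uniformly in $n$, by simple sequences.

**Step 1: invertibility.** In system (4), let $T_j$ be the entry level of $j$, and let $e_j$ be the vector added at that entry, as in (9). Put $s_j=t(T_j)$ and $V_j=\langle e_j,\xi(T_j)\rangle$. Write $\mathsf Q=(1-\bar\kappa)-\mathsf Q_0$.

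Split $W$ at the stopping time $s_j$ in the definition of $\mathrm{df}_\ell$. The increments after $s_j$ contribute $\bar\kappa\,\iota_\ell$. For step functions $g$ and $\varphi\in\mathcal H$, the rest gives
$$
\langle\varphi,\mathsf Q_0g\rangle=\frac1n\,\mathbb E\sum_{j\in A(\ell_n)}\Big\{g(s_j)V_j+\sqrt n\langle e_j,\theta\rangle\int_{s_j}^{t(\ell_n)}g\,d\bar\mu\Big\}\Big\langle e_j,\int_0^{s_j}\varphi\,dW\Big\rangle.\tag{17}
$$
Suppose $v<T_j\le v'$. Given the past at time $s_j$, the mean of $\langle e_j,\xi(v')\rangle$ is $V_j+O\{|\mu(v')-\mu(T_j)|\}$. By (12),
$$
n^{-1}\mathbb E\sum_{v<T_j\le v'}V_j^2\le C\{t(v')-t(v)\}.
$$
Cauchy–Schwarz, (9) and Doob's inequality now bound (17) by $C\|g\|\|\varphi\|$.

If $\varphi$ is supported to the right of $g$, then (17) vanishes. If both are supported in $(t(v),t(v')]$, only $v<T_j\le v'$ contributes. In that case (11) improves the bound to $C(v'-v)^{1/4}\|g\|\|\varphi\|$. Also $\mathsf Q_0\iota_0=0$.

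Thus $(1-\bar\kappa)^{-1}\mathsf Q_0$ is bounded and block triangular, with boundedly many diagonal blocks, each of norm at most $1/2$. Its $k$th power has norm at most $Ck^C2^{-k}$. The Neumann series for $\mathsf Q^{-1}$ converges uniformly in $n$.

**Step 2: local approximation.** For simple $g$, put
$$
v=\sum_ac_a\{\mu(\ell_a)\theta-n^{-1/2}P_{A(\ell_a)}\xi(\ell_a)\}.
$$
By Lemma 2(b), $v$ is within $\epsilon$ in $L^2$ of a constant plus $n^{-1/2}\sum_jF_ja_j$, with smooth local $F_j$. The Clark–Ocone formula writes this approximation as its mean plus $\int\Psi\,dW$, where
$$
\Psi_s=n^{-1/2}\sum_{|i-j|\le M}\varphi_{ji}(s)\,a_ja_i^\top .
$$
Each $\varphi_{ji}(s)$ is a bounded Lipschitz function of boundedly many nearby values of $W$. Its mean is constant between grid points. Using the Poincaré inequality for the variance, we obtain
$$
\|\Psi_s\|_{\rm op}\le C_\epsilon n^{-1/2},\qquad \operatorname{var}(n^{-1/2}\operatorname{tr}\Psi_s)\le C_\epsilon/n,\qquad \|n^{-1/2}\mathbb E\operatorname{tr}\Psi-(\mathsf Qg-g)\|_{L^2}\le C\epsilon.\tag{18}
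$$
The last bound follows from Itô's isometry, since $\mathsf Qg-g$ is the derivative of $s\mapsto n^{-1/2}\mathbb E\langle v,W(s)\rangle$.

It shows that $\mathsf Qg$ is regular. Multiplication by $1-\bar\kappa$ or its reciprocal preserves regularity, as these functions are bounded and monotone. By Step 1, $\mathsf Q^{-1}$ preserves regularity too.

**Step 3: an identity for the coefficient error.** In the notation of Section A.1, let $b_i\in\mathcal L_i$ solve $Gb_i=\mathbf q_i$. Put $b(s)=b_i/\delta_i$ on $(t_{i-1},t_i]$, and define
$$
\mathsf Bg=\sqrt n\int g(s)b(s)\,ds,\qquad U_s=I-\int_0^sb(u)\{P_{\mathcal L(u)}^\perp dW(u)\}^\top .
$$
Expanding $Gf_i$ in $\mathbf q_0,\ldots,\mathbf q_i$ gives
$$
U_sf_i=\chi_ib_i\qquad(s\ge t_{i-1}).\tag{19}
$$
In particular, $b$ is predictable for $(\mathcal G_s)$.

We stop as in Section A.5, or earlier, just before the first index $i$ at which one of the following fails:
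$$
t_i\le K,\qquad |\chi_i^2-(n-i)|\le n^{2/3},\qquad \|(b_0,\ldots,b_i)\|_{\rm op}\le Cn^{-1/2}.
$$
These conditions are known at time $t_{i-1}$. By (15) and chi-square tail bounds, early stopping has probability tending to zero. After stopping, set $b=0$ and keep $\mathcal L(s)$ constant. Then
$$
\|\mathsf B\|\le C,\qquad \int\|b\|^2\le C,\qquad \int\langle x,b\rangle^2\le C\|x\|^2/n\quad\text{for all }x.\tag{20}
$$

Also $\sup_s\|U_s\|_{\rm op}\le C$ with probability tending to one. At time $t_k$, this follows from $U_{t_k}=I-\sum_{i\le k}b_i(G^\top\mathbf q_i-\chi_if_i)^\top$. Between these times the extra term has norm at most $\|b_i\|\sup_s\|W(s)-W(t_{i-1})\|/\delta_i$, with the supremum over $(t_{i-1},t_i]$. This is bounded for all $i$ with probability tending to one. Moment bounds involving $U$ are taken up to the first time that its norm exceeds $C$.

Let $\hat g=\sum_ac_a\mathbf 1_{[0,\hat t(\ell_a)]}$, set to zero after stopping. It is predictable, with a constant value $\hat g_i$ on $(t_{i-1},t_i]$. Define the bounded vector
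$$
F=n^{-1/2}\sum_i\hat g_i\delta_i\chi_if_i,
$$
and write $F_s=\mathbb E(F\mid\mathcal G_s)=F_0+\int_0^s\Phi\,dW$. Since $P_{\mathcal L_i}F$ is known at time $t_{i-1}$, we have $P_{\mathcal L(s)}\Phi_s=0$.

By (7) and (16), $F-n^{-1/2}\int\hat gP_{\mathcal L}\,dW-v$ tends to zero in probability. It is bounded in $L^4$, so it also tends to zero in $L^2$. Itô's isometry gives
$$
\mathbb E\int\|\Phi-\Psi-n^{-1/2}\hat gP_{\mathcal L}\|_{\rm HS}^2\le\epsilon^2+o(1).\tag{21}
$$
By Theorem 2 and (13), $\dim\mathcal L(s)/n-\bar\kappa(s)\to0$ in $L^2[0,t(\ell_n)]$, in probability. Since $\epsilon$ is arbitrary, (18) and (21) imply
$$
\mathbb E\int\|\Phi\|_{\rm op}^2\to0,\qquad \|n^{-1/2}\operatorname{tr}\Phi-\mathsf Qg+(1-\bar\kappa)g\|_{L^2}=o_P(1).\tag{22}
$$

Consider the martingale
$$
\mathcal M_s=F_0+\int_0^s\{U\Phi-b\,(P_{\mathcal L}^\perp F_u)^\top\}\,dW(u).
$$
Itô's product rule gives $\mathcal M_\infty=U_\infty F+\int b\operatorname{tr}\Phi$. By (19), $U_\infty F$ is the image under $\mathsf B$ of the step function with values $\hat g_i\chi_i^2/n$. That function is $(1-\bar\kappa)g+o_P(1)$ in $L^2$. Hence (22) yields
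$$
\|\mathcal M_\infty-\mathsf B\mathsf Qg\|=o_P(1).\tag{23}
$$

**Step 4: the norm of $\mathcal M_\infty$.** Put
$$
\nu_s=1+\int_0^s\|b\|^2,\qquad N_s=U_s^\top U_s-I-\int_0^s\|b\|^2P_{\mathcal L}^\perp .
$$
For $x\perp\mathcal L(s)$ we have $\|U_sx\|^2=\nu_s\|x\|^2+\langle x,N_sx\rangle$.

The process $\langle a_j,Na_k\rangle$ is a martingale, with quadratic variation at most $2\int\{(U^\top b)_j^2+(U^\top b)_k^2\}$. By (20), $\sum_{j,k}\Gamma_{jk}\,\mathbb E\sup_s\langle a_j,N_sa_k\rangle^2\le C$. Therefore
$$
n^{-1}\sum_{j,k}\Gamma_{jk}\sup_s|\langle a_j,N_sa_k\rangle|=o_P(1).\tag{24}
$$
We use this twice.

First, up to sign and an error of norm $O(n^{-1/2})$, $f_i$ is the vector $e$ in (9) for the variable entering at step $i\ge1$. Each variable enters once, so (24) gives $n^{-1}\sum_i|\langle f_i,N_{t_{i-1}}f_i\rangle|=o_P(1)$. By (19),
$$
\nu_{t_i}-\nu_{t_{i-1}}=\{\nu_{t_{i-1}}+\langle f_i,N_{t_{i-1}}f_i\rangle\}/\chi_i^2 .
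$$
Hence $\nu_{t_i}=n/(n-i)+o_P(1)$, uniformly in $i$.

Second, $\int\operatorname{tr}(\Phi^\top N\Phi)=o_P(1)$. By (21), we may replace $\Phi$ by $P_{\mathcal L}^\perp\Psi$ at an expected cost $O(\epsilon)+o(1)$. We may then replace $P_{\mathcal L_i}^\perp$ by $P_{A_i}^\perp$, a change of rank one, at a cost $C_\epsilon/n$. Finally, $P_A^\perp\Psi\Psi^\top P_A^\perp=n^{-1}\sum_{j,k}c_{jk}a_ja_k^\top$ with $|c_{jk}|\le C_\epsilon\Gamma_{jk}$, so (24) applies.

Next, $\int\langle\mathcal M,d\mathcal M\rangle=o_P(1)$. Its quadratic variation is at most
$$
C\sup_s\|\mathcal M_s\|^2\int\|\Phi\|_{\rm op}^2+C\int\langle\mathcal M_s,b(s)\rangle^2\,ds .
$$
The first term is $o_P(1)$ by (22). For the second, cut time whenever $\mathcal M$ has moved by $\epsilon$. The expected number of pieces is at most $C/\epsilon^2$. By (20), the second term is at most $C\epsilon^2+O_P\{1/(n\epsilon^2)\}$.

The cross term in the quadratic variation of $\mathcal M$ is $o_P(1)$, by (20) and (22). Itô's formula therefore gives
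$$
\|\mathcal M_\infty\|^2=\|F_0\|^2+\int\nu_s\|\Phi_s\|_{\rm HS}^2\,ds+\int\|P_{\mathcal L(s)}^\perp F_s\|^2\,d\nu_s+o_P(1).
$$
Now apply Itô's formula to $\nu_s\|P_{\mathcal L(s)}^\perp F_s\|^2$, with $\mathcal L(0)=\{0\}$. This process starts at $\|F_0\|^2$ and ends at zero. It jumps down by $\nu_{t_{i-1}}\langle f_i,F\rangle^2$ just after $t_{i-1}$, and its martingale part is $o_P(1)$ by (22). Hence
$$
\|\mathcal M_\infty\|^2=\sum_i\nu_{t_{i-1}}\frac{\chi_i^2}n\,\hat g_i^2\delta_i^2+o_P(1)=\|g\|^2+o_P(1).
$$

**Step 5: conclusion.** By (23), $\|\mathsf B\mathsf Qg\|^2=\|g\|^2+o_P(1)$ for simple $g$. Boundedness extends this to regular $g$. By Step 2, every regular $g$ then satisfies
$$
\|\mathsf Bg\|^2=\|\mathsf Q^{-1}g\|^2+o_P(1).
$$
For an estimator supported on $A_k$, the vector $h=\theta-\sum_j\hat\beta_ja_j$ lies in $\mathcal L_k$. Its residual is $Gh$ and its MSE is $\|h\|^2$. The matrix $G$ is injective on $\mathcal L_k$, and $G\mathsf B\mathbf 1_{[0,t_k]}=t_k\mathbf r_k$.

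By (2) and (16), the vectors $h$ for the two estimators are thus within $o_P(1)$ of $\mathsf Bg_\ell^{\rm refit}$ and $\mathsf Bg_\ell^{\rm LARS}$, uniformly in $\ell$. Both functions are regular. They are equicontinuous in $\ell$ as elements of $\mathcal H$, by (12). A finite grid of levels gives uniformity. $\square$

### A.7. Proof of Corollary 1

Use (4) with the observed clock, and fix $h\in(0,\ell_0)$. The vector $\int_{\ell-h}^\ell P_{\hat A(u)}^\perp\xi(u)\,du/\hat t(u)$ has all coordinates at most $2$ in absolute value. Applying $P_{\hat A(\ell)}^\perp$ and (8) gives
$$
\max_j\Big|\int_{\ell-h}^\ell\xi_j^{\hat A(\ell)}(u)\,\frac{du}{\hat t(u)}\Big|\le C.
$$
By (12) and (16), $\hat t$ increases by at most $Ch+o_P(1)$ on this interval. With probability tending to one, every $\xi_j$ then oscillates by at most $C+C\sqrt{h\ln p}$, simultaneously for all such intervals. Using (8) again,
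$$
\max_j|\xi_j^{\hat A(\ell)}(\ell)|\le C/h+C\sqrt{h\ln p}.
$$
The sample partial correlation of variable $j$ is $\xi_j^{\hat A}/(\hat t^{1/2}\|\tilde{\mathbf x}_j\|)$, where $\tilde{\mathbf x}_j$ is the residual of $\mathbf x_j$ on the active columns. By (15), $\|\tilde{\mathbf x}_j\|\ge c\sqrt n$. Since $h$ is arbitrary, the first assertion follows.

For small $\ell_0$, (11) and Theorem 2 give $|\hat A(\ell_0)|\le C\ell_0n+o_P(n)$. At such a model size $s$, the critical value for $R_A^2$ in Theorem 1 of [10] is $\{2+o(1)\}\ln p/(n-s)$. With probability tending to one, the rule has therefore stopped by level $\ell_0$.

Let $\ell_0\downarrow0$. The statement about the MSE follows from Theorem 3, because $\mathsf Q\iota_0=\iota_0$ and $\|g_\ell^{\rm refit}-\iota_0\|\le C\sqrt\ell$. $\square$
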